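# The Exact Rate of the Primal-Dual Gradient Method on Ill-Conditioned Minimax Problems with Bilinear Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the guarantees for the primal-dual gradient method (PDGM) can be improved on smooth convex–strongly concave problems with bilinear coupling. Suppose that the condition numbers of the two uncoupled terms exceed an absolute constant, which we do not compute. Then the PDGM converges on all such problems exactly when it converges on eight explicit quadratic ones. In that case the eight problems also give its exact worst-case rate, provided that the dual step size is at least the reciprocal of the dual smoothness constant or the coupling matrix is constrained only in norm. Some ill-conditioning is necessary: at condition number 7, the method can converge on all eight quadratic problems and cycle on a nonquadratic one. We also show that using Nesterov's method as the inexact oracle, with its usual output, can slow the PDGM down by the square root of the condition number.

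## I. Introduction

We study the minimax problem
$$\min_{x\in\mathbb R^n}\max_{y\in\mathbb R^m}\ f(x)+y^TAx-g(y).\tag{1}$$
Here $f$ is $\beta_f$-smooth and $\mu_f$-strongly convex with $\mu_f\ge0$, the function $g$ is $\beta_g$-smooth and $\mu_g$-strongly convex with $\mu_g>0$, and $\sigma_{\min}^2I\preceq A^TA\preceq\sigma_{\max}^2I$. We assume $\sigma_{\max}>0$ and $\mu_f+\sigma_{\min}>0$, so there is a unique saddle point $(x^\star,y^\star)$. For fixed constants, $\mathcal C$ denotes the class of all such instances in all dimensions.

The *primal-dual gradient method* (PDGM), which goes back to Arrow and Hurwicz [2], is
$$x^{k+1}=x^k-\eta_1(\nabla f(x^k)+A^Ty^k),\tag{2a}$$
$$y^{k+1}=y^k-\eta_2(\nabla g(y^k)-Ax^k),\tag{2b}$$
with $\eta_1,\eta_2>0$. For $\mu_f=0$, Du and Hu [3] proved that it converges exponentially. Han [1] interpreted (2b) as a *dynamic inexact oracle* that supplies approximate gradients of the primal function $P(x)=f(x)+g^*(Ax)$ to (2a). A small-gain argument then gave a sufficient bound on $\eta_1$. It also allowed (2b) to be replaced by Nesterov's method when $\beta_g/\mu_g$ is small, which was faster in a numerical example.

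Other analyses give bounds of the right order for linear $f$ [4], or for strongly convex–strongly concave problems with general coupling [5]. Semidefinite programming has been used for one-step bounds [6] and for computer-aided analyses of (1) [7], [8]. To our knowledge, neither the exact set of convergent step sizes nor the exact asymptotic rate over $\mathcal C$ has been established.

A natural guess is that quadratic instances are the worst ones. This is a version of the Kalman conjecture, which is false in discrete time already for second-order systems [9], including the heavy-ball method [10], [11]. For the PDGM, its validity depends on the conditioning.

*Contribution:* We prove that the guess gives the exact step-size region when $\beta_g\ge\kappa_0\mu_g$ and $\beta_f\ge\kappa_0\mu_f$ for an absolute constant $\kappa_0$. Inside that region it also gives the exact rate if $\eta_2\ge1/\beta_g$ or $\sigma_{\min}=0$ (Theorem 5). The guess fails at $\beta_g/\mu_g=7$ (Proposition 4).

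In the setting of [1], where $\mu_f=0$, write
$$\kappa=\beta_g/\mu_g,\qquad \chi=\sigma_{\max}^2/\sigma_{\min}^2,\qquad \nu=\beta_f\beta_g/\sigma_{\min}^2 .$$
For $\kappa\ge\kappa_0$, the best time constant of the PDGM is
$$(1+O(1/\kappa))\max\{\kappa(\chi+1),\ \nu/2\},$$
and we find it exactly when $\beta_f\le\sigma_{\max}^2/\mu_g$ (Corollary 10). With the Nesterov oracle of [1], the best time constant is of order $\kappa^{3/2}\chi+\nu$ for every $\kappa$ (Theorem 12).

The upper bound for the PDGM uses Zames–Falb multipliers [12] in their exponentially weighted form [10], [13]. The main work is to construct multipliers that lose nothing at the frequencies where a quadratic instance is critical.

## II. Mathematical Preliminaries

We write $\mathcal S(\mu,\beta)$ for the $\mu$-strongly convex, $\beta$-smooth functions, $g^*$ for the convex conjugate, and $x^H$ for the conjugate transpose. For a Hermitian form $E$, the notation $E\succeq c$ means $E(x,y)\ge c(\|x\|^2+\|y\|^2)$. For $0<\rho\le1$ and a Laurent series $N(z)=\sum_{k\in\mathbb Z}c_kz^k$ with real coefficients, let
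$$\|N\|_\rho=\sum_k|c_k|\rho^{-|k|}.$$
This norm is submultiplicative. Points of the unit circle are written $z=e^{i\omega}=X+iY$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Proposition 1** (Standard facts).

1. There exists $h\in\mathcal S(0,\ell)$ with $h(x_i)=h_i$ and $\nabla h(x_i)=u_i$ at finitely many given points if and only if, for all $i,j$,
$$h_j\ge h_i+u_i^T(x_j-x_i)+\|u_j-u_i\|^2/(2\ell).\tag{3}$$
2. A real monic quadratic $\pi$ has both roots in the closed unit disk if and only if $\pi(0)\le1$ and $\pi(\pm1)\ge0$. For the open disk, the inequalities are strict.

Item 1 is proved in [15], and item 2 is the Jury test.

## III. Worst-Case Instances

**Definition 2** (Worst-case rate). The *worst-case rate* $\rho_{\rm wc}$ of a method is the supremum of
$$\limsup_{k\to\infty}\|(x^k-x^\star,y^k-y^\star)\|^{1/k}$$
over all instances in $\mathcal C$ and all initial points. Its *time constant* is $1/(1-\rho_{\rm wc})$, or $\infty$ if $\rho_{\rm wc}\ge1$.

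### A. Quadratic instances

Take $n=1$, $m=2$, $f(x)=Fx^2/2$, $g(y)=G\|y\|^2/2$ and $A=(\sigma,0)^T$. The PDGM is then linear. Its eigenvalues are $1-\eta_2G$ and the roots of
$$(z-1+\eta_1F)(z-1+\eta_2G)+\eta_1\eta_2\sigma^2.\tag{4}$$
Let $\rho_{\rm q}$ be the largest modulus of these eigenvalues over the eight choices
$$F\in\{\mu_f,\beta_f\},\qquad G\in\{\mu_g,\beta_g\},\qquad\sigma\in\{\sigma_{\min},\sigma_{\max}\}.$$
Clearly $\rho_{\rm wc}\ge\rho_{\rm q}$, and some trajectory fails to converge to the saddle point if $\rho_{\rm q}\ge1$.

Given a candidate rate $\rho>0$, define the intervals
$$\begin{aligned}
[p_1,q_1]&=\rho^{-1}[1-\eta_1\beta_f,\ 1-\eta_1\mu_f],\\
[p_2,q_2]&=\rho^{-1}[1-\eta_2\beta_g,\ 1-\eta_2\mu_g],\\
[s_0,s_1]&=\rho^{-1}\sqrt{\eta_1\eta_2}\,[\sigma_{\min},\ \sigma_{\max}].
\end{aligned}\tag{5}$$

**Proposition 3.** If $\rho\ge\rho_{\rm q}$, then
$$-1\le p_2,\qquad q_2\le1,\tag{6a}$$
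$$q_1q_2+s_1^2\le1,\qquad (q_1-1)(1-p_2)\le s_0^2,\tag{6b}$$
$$p_1p_2+s_1^2\le1,\qquad (-p_1-1)(1+q_2)\le s_0^2.\tag{6c}$$
If $\rho>\rho_{\rm q}$, all these inequalities are strict. Both converses hold when $q_1,q_2\ge0$.

*Proof:* Apply Proposition 1 to $(z-\Phi)(z-\Psi)+s^2$, where $\Phi,\Psi,s$ range over the endpoints of the three intervals. When $q_1,q_2\ge0$, the mixed products $p_1q_2$ and $q_1p_2$ are at most $q_1q_2$. Under (6a), the conditions at $z=\pm1$ reduce to the second inequalities in (6b) and (6c). ∎

### B. A nonquadratic instance

The condition $\rho_{\rm q}<1$ is not always sufficient. Our example adapts the roots-of-unity cycles constructed in [11] for the heavy-ball method.

**Proposition 4.** Let $\mu_f=0$, $\beta_f=2$, $\mu_g=1/4$, $\beta_g=7/4$, $\sigma_{\min}^2=\sigma_{\max}^2=49/200$ and $\eta_1=\eta_2=1$. Then $\rho_{\rm q}<1$, but the PDGM has an orbit of period 3 on an instance with $n=m=2$.

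*Proof:* At $\rho=1$ we have $[p_1,q_1]=[-1,1]$ and $[p_2,q_2]=[-3/4,3/4]$, so (6) holds strictly.

Identify $\mathbb R^2$ with $\mathbb C$. Put $A=\sigma I$ with $\sigma^2=49/200$, and
$$z=e^{2\pi i/3},\qquad \Phi=-\tfrac12+\tfrac{4\sqrt3}{15}i,\qquad\Psi=-\tfrac12+\tfrac{3\sqrt3}{20}i .$$
Then $(z-\Phi)(z-\Psi)=-\sigma^2$. Hence $x^k=z^k$ and $y^k=(\Phi-z)z^k/\sigma$ satisfy
$$x^{k+1}=\Phi x^k-\sigma y^k,\qquad y^{k+1}=\Psi y^k+\sigma x^k.$$
It remains to find $h_j\in\mathcal S(0,2q_j)$ with $\nabla h_1(x^k)=(q_1-\Phi)x^k$ and $\nabla h_2(y^k)=(q_2-\Psi)y^k$. We can then take $f=h_1$ and $g=h_2+\|\cdot\|^2/8$.

Assign equal function values to the three points. For $h_1$, condition (3) becomes $\operatorname{Re}[(q_1-\bar\Phi)(q_1+\Phi)(1-z^{\pm1})]\ge0$, that is,
$$|\Phi|^2+2q_1|\operatorname{Im}\Phi|/\sqrt3\le q_1^2.$$
This reads $299/300\le1$. The corresponding condition for $h_2$ reads $217/400\le225/400$. ∎

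## IV. Convergence Analysis

### A. The gradient descent oracle

Our main result shows that such examples disappear for ill-conditioned classes. Its hypothesis on $f$ holds automatically when $\mu_f=0$.

**Theorem 5.** There is an absolute constant $\kappa_0$ with the following property. Suppose $\beta_g\ge\kappa_0\mu_g$ and $\beta_f\ge\kappa_0\mu_f$, and let $\eta_1,\eta_2>0$.

1. The PDGM converges to the saddle point on every instance in $\mathcal C$, from every initial point, if and only if $\rho_{\rm q}<1$. In that case $\rho_{\rm wc}<1$.
2. If $\rho_{\rm q}<1$ and either $\eta_2\ge1/\beta_g$ or $\sigma_{\min}=0$, then $\rho_{\rm wc}=\rho_{\rm q}$.

We first write the PDGM as a feedback interconnection. Move the saddle point to the origin, and subtract affine terms so that $f$, $g$ and their gradients vanish there. Replace $x^k$ and $y^k$ by $\rho^{-k}x^k/\sqrt{\eta_1}$ and $\rho^{-k}y^k/\sqrt{\eta_2}$. With $B=\sqrt{\eta_1\eta_2}A/\rho$, the recursion becomes
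$$\begin{aligned}
x^{k+1}&=q_1x^k-B^Ty^k-u^k,& u^k&=\rho^{-k}\nabla h_1(\rho^kx^k),\\
y^{k+1}&=q_2y^k+Bx^k-v^k,& v^k&=\rho^{-k}\nabla h_2(\rho^ky^k).
\end{aligned}\tag{7}$$
Here $h_1(x)=\rho^{-1}[f(\sqrt{\eta_1}x)-\eta_1\mu_f\|x\|^2/2]$, and $h_2$ is defined likewise. We have $h_j\in\mathcal S(0,\ell_j)$ with $\ell_j=q_j-p_j$. This remains true if $p_j$ is decreased.

For $|z|=1$ and complex vectors $x,y$, set
$$u=(q_1-z)x-B^Ty,\qquad v=(q_2-z)y+Bx.$$
For a pair of multipliers $N=(N_1,N_2)$, define the Hermitian form
$$E_N(x,y)=\operatorname{Re}[N_1u^H(u/\ell_1-x)]+\operatorname{Re}[N_2v^H(v/\ell_2-y)].\tag{8}$$
The following test places no sign restriction on the coefficients of the multipliers. Its proof is in the Appendix.

**Lemma 6** (Multiplier test). Let $\rho_{\rm q}<\rho<1$. Take the data (5), with $p_j$ possibly decreased and $\ell_j>0$. Suppose $\|N_j-1\|_\rho\le1/12$ for $j=1,2$, and $E_N\succeq\varepsilon>0$ on the unit circle. Then every solution of (7) is square summable.

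With $w=zx+B^Ty$, the first term of (8) equals
$$\operatorname{Re}N_1\left(\frac{\|w-\frac{p_1+q_1}{2}x\|^2}{\ell_1}-\frac{\ell_1}{4}\|x\|^2\right)+\operatorname{Im}N_1\,\operatorname{Im}(x^Hw).\tag{9}$$
The second term has the same form, with $y$ in place of $x$ and $w=zy-Bx$. Two properties follow.

- *Monotonicity.* If $\operatorname{Re}N_j\ge0$, enlarging $[p_j,q_j]$ can only decrease $E_N$. Indeed, the bracket in (9) has derivative $\|w-q_1x\|^2/\ell_1^2$ in $p_1$ and $-\|w-p_1x\|^2/\ell_1^2$ in $q_1$.
- *Reflection.* The form is unchanged by $(z,B,p_j,q_j,N_j)\mapsto(-z,-B,-q_j,-p_j,\bar N_j)$.

Call the data *admissible* if they satisfy (6) and
$$p_j\le0\le q_j,\qquad\ell_j\ge1/2,\qquad s_1>0,\qquad s_0^2I\preceq B^TB\preceq s_1^2I.$$
Admissibility is preserved by reflection, and it implies $|p_j|,|q_j|\le1+s_1^2$.

When $s_1$ is small, the critical frequencies lie near $z=\pm1$. The next lemma, also proved in the Appendix, handles those near $z=1$ with no loss.

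**Lemma 7** (Local multipliers). For admissible data with $s_1\le c$, there exist $\delta_+\in(0,2s_1^2]$ and Laurent polynomials $N_1^+,N_2^+$ of degree at most 3, with real coefficients bounded by $C$, such that $N_j^+(1)=1$ and
$$E_{N^+}\succeq c\,\tau^3(\tau-\delta_+)^2\qquad\text{whenever }\ \tau:=|z-1|^2\le c.$$

We now join the local multipliers into a pair that is valid on the whole circle and close to 1.

**Proposition 8** (Global multipliers). There is an absolute $c_0>0$ such that, for admissible data with $s_1\le c_0$ and for $1-c_0\le\rho\le1$, some pair $N$ satisfies $\|N_j-1\|_\rho\le1/12$ and $E_N\succeq0$ on the unit circle.

*Proof:* Let $\tau_\pm=|z\mp1|^2=2\mp2X$. Apply Lemma 7 to the reflected data and substitute $-1/z$ for $z$. This gives $N^-$ and $\delta_-$ with the corresponding properties near $z=-1$.

For the remaining frequencies, use $N_1^0=N_2^0=1+iY/48$. When $B=0$, formula (9) and $|p_j|,|q_j|\le1+s_1^2$ give $E_{N^0}\succeq Y^2/48-Cs_1^2$. The terms containing $B$ are $O(s_1)$, so
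$$E_{N^0}\succeq Y^2/48-Cs_1.\tag{10}$$
For a large constant $K$, define $a_\pm=\tau_\pm^4(\tau_\pm-\delta_\pm)^2$ and
$$N=\frac{a_-N^++a_+N^-+Ka_+a_-N^0}{a_-+a_++Ka_+a_-}.$$
For small $s_1$ the denominator is positive on the circle. We choose $K$ first and $c_0\le1/K$ afterwards.

*Positivity.* By reflection, it suffices to consider $X\ge0$, where $a_-\ge1$. The form $E_N$ is real-linear in $N$, and $E_{N^\pm}\succeq-C$ on the whole circle. Hence $E_N$ is a positive multiple of
$$E_{N^+}+a_+\left(E_{N^-}/a_-+KE_{N^0}\right).\tag{11}$$
By (10), the form in parentheses is $\succeq KY^2/48-C$, with $C$ independent of $K$.

Near $z=1$, Lemma 7 bounds (11) below by $\tau_+^3(\tau_+-\delta_+)^2(c-C\tau_+)$. This is nonnegative for $\tau_+\le\tau_0$, where $\tau_0$ is an absolute constant.

For $\tau_0\le\tau_+\le2$ we have $Y^2\ge\tau_0/2$. We also have $a_+\ge\tau_0^6/4$ once $\delta_+\le\tau_0/2$. Thus (11) is nonnegative there for all sufficiently large $K$.

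*Norm.* Write
$$N-N^0=w_+(N^+-N^0)+w_-(N^--N^0),\qquad w_\pm=\frac{a_\mp}{a_-+a_++Ka_+a_-}.$$
For $\rho\ge1/2$ we have $\|N_j^0-1\|_\rho\le1/24$. Moreover, $N_j^\pm-N_j^0$ is $z\mp1$ times a Laurent polynomial of norm at most $C$. It therefore suffices to make $\|(z\mp1)w_\pm\|_\rho$ small. By symmetry we treat $\Gamma=(z-1)w_+$.

First set $\delta_\pm=0$ and $\rho=1$. Then $w_+=1/(1+\varphi)$, where $\varphi=(\tau_+/\tau_-)^6+K\tau_+^6$. Differentiation in $\omega$ gives $|Y\varphi'|\le12\varphi$. Since $|z-1|/|Y|=2/\sqrt{\tau_-}$, we obtain
$$|\Gamma|+|\Gamma'|\le Cw_+/\sqrt{\tau_-}.$$
The right side is bounded uniformly in $K$, and it tends to zero almost everywhere as $K\to\infty$. By Cauchy–Schwarz, Parseval and dominated convergence,
$$\|\Gamma\|_{\rho=1}\le C(\|\Gamma\|_{L^2}+\|\Gamma'\|_{L^2})\to0.$$

Fix $K$ large enough. For $(\delta_+,\delta_-)$ near zero, $\Gamma$ is analytic on a fixed annulus around the unit circle and depends continuously on these parameters. By Cauchy's estimates, $\|\Gamma\|_\rho$ is continuous at $(\delta_+,\delta_-,\rho)=(0,0,1)$. A sufficiently small $c_0$ completes the proof. ∎

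*Proof of Theorem 5:* The lower bounds were noted in Section III-A. Suppose $\rho_{\rm q}<\rho<1$, so that (6) holds strictly.

We have $\eta_2\beta_g<2$, and the sum of the roots of (4) shows that $\eta_1\beta_f<4$. Hence $\eta_2\mu_g\le2/\kappa_0$ and $\eta_1\mu_f\le4/\kappa_0$. For large $\kappa_0$, it follows that
$$q_j\ge\tfrac12,\qquad\rho\ge1-2/\kappa_0,\qquad s_1^2\le1-q_1q_2\le6/\kappa_0 .$$
Choose $\kappa_0$ so that the smallness hypotheses of Proposition 8 hold.

Replace each $p_j$ by $\min\{p_j,0\}$. The only inequality in (6) that can cease to be strict is the second one in (6b), which becomes $q_1-1<s_0^2$ if $p_2$ changes. There are three cases.

- If $\eta_2\ge1/\beta_g$, then $p_2$ does not change.
- If $\sigma_{\min}=0$, then (6b) already gave $q_1<1$.
- Otherwise, $q_1-1<s_0^2$ holds for all $\rho$ close enough to 1, and we restrict $\rho$ accordingly.

Now widen both intervals $[p_j,q_j]$ by a small $\varepsilon$ on each side. The widened data are admissible, so Proposition 8 supplies a pair $N$ for them. Since $\operatorname{Re}N_j\ge11/12$, formula (9) gives $E_N\succeq11\varepsilon/24$ for the intervals before widening.

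Lemma 6 yields $\rho_{\rm wc}\le\rho$. In the first two cases, let $\rho$ decrease to $\rho_{\rm q}$. ∎

### B. Step sizes and the optimal rate

From now on, $\mu_f=0$ as in [1]. Then $P\in\mathcal S(\mu_P,\beta_P)$, where $\mu_P=\sigma_{\min}^2/\beta_g$ and $\beta_P=\beta_f+\sigma_{\max}^2/\mu_g$. Thus $\beta_P/\mu_P=\kappa\chi+\nu$. Note that $\kappa_0>7$ by Proposition 4.

**Corollary 9.** Let $\mu_f=0$ and $\kappa\ge\kappa_0$. The PDGM converges throughout $\mathcal C$ if and only if
$$\eta_2\beta_g<2,\qquad\eta_1\sigma_{\max}^2<\mu_g,$$
$$(\eta_1\beta_f-1)(\eta_2\beta_g-1)+\eta_1\eta_2\sigma_{\max}^2<1,$$
$$(\eta_1\beta_f-2)(2-\eta_2\mu_g)<\eta_1\eta_2\sigma_{\min}^2.$$
When $\eta_2\beta_g\le1$ and $\eta_1\beta_f\le2$, these conditions reduce to $\eta_1<\mu_g/\sigma_{\max}^2$.

*Proof:* Combine Theorem 5 with Proposition 3 at $\rho=1$. ∎

For comparison, the bound on $\eta_1$ in [1, Thm. 8] is smaller than $\mu_g/\sigma_{\max}^2$ by a factor of at least $\kappa(\kappa\chi+\nu)/2$.

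**Corollary 10.** Let $\mu_f=0$ and $\kappa\ge\kappa_0$, and let $\rho^\star$ be the infimum of $\rho_{\rm wc}$ over all $\eta_1,\eta_2>0$. Then
$$\frac1{1-\rho^\star}=(1+O(1/\kappa))\max\{\kappa(\chi+1),\ \nu/2\},\tag{12}$$
with an absolute implied constant. If $\beta_f\le\sigma_{\max}^2/\mu_g$, then $\rho^\star$ is the unique root in $(0,1)$ of
$$\kappa(1-\rho)(1+\rho+2\chi\rho)=1+\rho,\tag{13}$$
and it is attained by taking $\rho=\rho^\star$ in
$$\eta_1=\frac{2\rho(1-\rho)}{1+\rho}\cdot\frac{\beta_g}{\sigma_{\min}^2},\qquad\eta_2=\frac{1+\rho}{\beta_g}.\tag{14}$$

*Proof:* Put $r=1-\rho>0$, $b=\eta_2\beta_g$ and $e=\eta_1\mu_P$. Conditions (6a) and (6b) read
$$\kappa r\le b\le1+\rho,\qquad \chi e+\frac{r(1+\rho)}b\le\frac1\kappa,\qquad e\ge r\Big(1-\frac rb\Big).\tag{15}$$
They imply $r\le2/\kappa$, $e\ge r(1-1/\kappa)$ and $\chi r\le2/\kappa$. Eliminating $e$ gives
$$\frac1\kappa\ge\chi r+\frac rb(1+\rho-\chi r)\ge r\Big(1+\frac{2\chi\rho}{1+\rho}\Big).$$
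Hence $\rho$ is at least the root of (13). The second inequality in (6c) gives $e\nu\le2+eb\le2+2/\kappa$, so $r\nu\le2+O(1/\kappa)$. This proves both lower bounds.

For the step sizes (14), the conditions (15) hold whenever $\rho$ is at least the root of (13). Both inequalities in (6c) hold if
$$e\nu\le2-r-2\chi r.\tag{16}$$
If $\beta_f\le\sigma_{\max}^2/\mu_g$, then $e\nu\le e\kappa\chi\le1$, so (16) holds at the root.

In general, choose $1/r=\max\{\kappa(\chi+1),\ \nu/(2-2/\kappa)\}$. Since $e\le r$, both (15) and (16) hold. In each case $\eta_2\ge1/\beta_g$, so Proposition 3 and Theorem 5 give $\rho_{\rm wc}\le\rho$. ∎

The optimally tuned exact gradient method on $\mathcal S(\mu_P,\beta_P)$ has time constant $(\kappa\chi+\nu+1)/2$. By (12), replacing each exact inner solve by one gradient step costs a factor of at most $4+O(1/\kappa)$ in the time constant.

### C. Oracles with momentum

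We now keep (2a) and replace (2b) by
$$y^{k+1}=y^k+c_1(y^k-y^{k-1})-\eta_2\big[\nabla g\big(y^k+c_2(y^k-y^{k-1})\big)-Ax^k\big].\tag{17}$$
These are the oracles of [1, Sec. IV-B] whose output is not extrapolated ($c_3=0$ there). They include the heavy-ball and Nesterov methods with any constant tuning. For $g(y)=Gy^2/2$ and constant input, the characteristic polynomial is
$$\pi_G(z)=(z-1)(z-c_1)+\eta_2G((1+c_2)z-c_2).$$

Positive momentum is known to be harmful in bilinear games [16]. In the present setting, the lower bound on the outer time constant grows in proportion to the inner speedup.

**Theorem 11.** Let $\mu_f=0$. Suppose that the roots of $\pi_{\mu_g}$ and $\pi_{\beta_g}$ have modulus at most $1-K/\kappa$ for some $K>0$. Then for every $\eta_1>0$, the method (2a), (17) has time constant at least $K\kappa\chi/24$.

*Proof:* Assume $\rho_{\rm wc}<1$. On the scalar instance $f=0$, $g=Gy^2/2$, $A=\sigma$, the characteristic polynomial is
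$$Q(z)=(z-1)\pi_G(z)+\eta_1\eta_2\sigma^2z.$$
Its roots $z_1,z_2,z_3$ have modulus at most $\rho_{\rm wc}$. Expanding in the coefficients of $Q$ gives
$$0<\prod_{i<j}(1-z_iz_j)=(1-\pi_G(0))\eta_2G-\eta_1\eta_2\sigma^2.\tag{18}$$

Let $t_1,t_2$ be the roots of $\pi_{\mu_g}$. Since $\eta_2\beta_g=\pi_{\beta_g}(1)\le4$, we have $|1-t_1||1-t_2|=\eta_2\mu_g\le4/\kappa$. Each factor is at least $K/\kappa$, so each is at most $4/K$. Hence $1-t_1t_2\le8/K$. With $(G,\sigma)=(\mu_g,\sigma_{\max})$, inequality (18) gives $\eta_1<8\mu_g/(K\sigma_{\max}^2)$.

With $(G,\sigma)=(\beta_g,\sigma_{\min})$, we obtain
$$\frac{3}{1-\rho_{\rm wc}}\ge\sum_i\frac1{1-z_i}=\frac{Q'(1)}{Q(1)}\ge\frac{\beta_g}{\eta_1\sigma_{\min}^2}.\tag{19}$$
Combining the two estimates proves the claim. ∎

For the Nesterov oracle this bound has the right order in $\kappa$ and $\chi$. The next result also removes the restriction to small $\kappa$ in [1, Cor. 11].

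**Theorem 12.** Let $\mu_f=0$, $\theta=\kappa^{-1/2}$, $\eta_2=1/\beta_g$ and $c_1=c_2=(1-\theta)/(1+\theta)$. For every $\kappa\ge1$, the infimum $T$ over $\eta_1$ of the time constant of (2a), (17) satisfies
$$\max\{\kappa^{3/2}\chi/24,\ \nu/9\}\le T\le10\kappa^{3/2}\chi+2\nu.$$

*Proof:* Here $\pi_{\mu_g}=(z-1+\theta)^2$ and $\pi_{\beta_g}=z^2$, so Theorem 11 applies with $K=\sqrt\kappa$. On the scalar instance with curvatures $\beta_f$ and $\beta_g$, the polynomial $z(z-1+\eta_1\beta_f)+\eta_1\eta_2\sigma^2$ must be stable. Thus $\eta_1\beta_f<3$, and (19) gives $T\ge\nu/9$.

For the upper bound, set $\zeta^k=y^{k-1}+(y^k-y^{k-1})/\theta$ and
$$V_k(w)=\big[g(y^k)+g^*(w)-w^Ty^k\big]+\tfrac{\mu_g}2\|\zeta^k-\nabla g^*(w)\|^2.$$
This is the standard potential of Nesterov's method for minimizing $g(y)-w^Ty$. One step contracts it by the factor $1-\theta$ [18], so $V_{k+1}(Ax^k)\le(1-\theta)V_k(Ax^k)$.

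The bracket is nonnegative and $(1/\mu_g)$-smooth in $w$. Its square root is therefore $(2\mu_g)^{-1/2}$-Lipschitz, as is the square root of the second term. Hence $\sqrt{V_k}$ is $\mu_g^{-1/2}$-Lipschitz. With $U_k=V_k(Ax^k)$ and $\Delta=x^{k+1}-x^k$, Young's inequality gives
$$U_{k+1}\le\Big(1-\frac\theta2\Big)U_k+\frac{2\sigma_{\max}^2}{\theta\mu_g}\|\Delta\|^2.$$

The oracle error $e^k=y^k-\nabla g^*(Ax^k)$ satisfies $\|e^k\|^2\le2U_k/\mu_g$. Since $\Delta=-\eta_1(\nabla P(x^k)+A^Te^k)$, smoothness of $P$ gives
$$P(x^{k+1})\le P(x^k)-\frac{\eta_1}2\|\nabla P(x^k)\|^2+\frac{\eta_1\sigma_{\max}^2}{\mu_g}U_k-\frac{\eta_1^{-1}-\beta_P}{2}\|\Delta\|^2.$$

Choose $1/\eta_1=\beta_f+5\sigma_{\max}^2/(\theta\mu_g)$ and add the two inequalities. The coefficient of $\|\Delta\|^2$ is nonpositive. Using $\|\nabla P\|^2\ge2\mu_P(P-\min P)$ and $\eta_1\mu_P\le\theta/5$, we find that $P(x^k)-\min P+U_k$ contracts by $1-\eta_1\mu_P$. Therefore $\rho_{\rm wc}\le1-\eta_1\mu_P/2$, which gives the claimed bound. ∎

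Thus, for $\kappa\ge\kappa_0$ and $\beta_f\le\sigma_{\max}^2/\mu_g$, the Nesterov oracle makes the worst-case time constant $\Theta(\sqrt\kappa)$ times that of the PDGM. This does not conflict with the experiment in [1], which concerns particular instances. Nor does it apply to accelerated primal-dual methods of a different form, such as [17].

## V. Conclusions

For sufficiently ill-conditioned classes, eight quadratic instances determine the step sizes for which the PDGM converges. They also determine its rate when $\eta_2\ge1/\beta_g$ or $\sigma_{\min}=0$, so no analysis can give a better guarantee there. Among momentum oracles without output extrapolation, accelerating the inner solver forces a smaller outer step.

Two questions remain open. Our proof gives no useful numerical value of $\kappa_0$, and the cycle shows only that $\kappa_0>7$. We have also not determined the exact rate when $\eta_2<1/\beta_g$ and $\sigma_{\min}>0$.

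## Appendix

*Proof of Lemma 6:*

*Step 1: the weighted Zames–Falb inequality.* Let $h\in\mathcal S(0,\ell)$ satisfy $h(0)=0$ and $\nabla h(0)=0$. For a square-summable sequence $(x^k)_{k\in\mathbb Z}$, put
$$u^k=\rho^{-k}\nabla h(\rho^kx^k),\qquad\tilde x^k=x^k-u^k/\ell,$$
$$\Pi_k=(u^k)^T\tilde x^k,\qquad H_k=\rho^{-2k}h(\rho^kx^k)-\|u^k\|^2/(2\ell).$$
Inequality (3), applied in both directions between $\rho^kx^k$ and the origin, gives $0\le H_k\le\Pi_k$. Applied between $\rho^kx^k$ and $\rho^jx^j$, it gives
$$(u^k)^T\tilde x^j\le\rho^{k-j}(\Pi_k-H_k)+\rho^{j-k}H_j\le\rho^{-|j-k|}(\Pi_k-H_k+H_j).$$
Thus $\sum_k(u^k)^T\tilde x^{k+j}\le\rho^{-|j|}\sum_k\Pi_k$ for every $j$. Write $\hat x(z)=\sum_kx^kz^{-k}$. By Parseval's identity,
$$\int_{-\pi}^{\pi}\operatorname{Re}[M\hat u^H(\hat x-\hat u/\ell)]\,d\omega\ge0\tag{20}$$
whenever $1-M$ has nonnegative coefficients and $\|1-M\|_\rho\le1$.

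*Step 2: removing the sign restriction.* Put $n_j=N_j-1$. Let $\Lambda$ be the series whose $k$th coefficient is the largest absolute value among the coefficients of $z^{\pm k}$ in $n_1$ and $n_2$. Then $\|\Lambda\|_\rho\le1/3$.

The series $\Sigma=\sum_{i\ge1}\Lambda^i$ satisfies $\Sigma=\Lambda+\Sigma\Lambda$ and $\|\Sigma\|_\rho\le1/2$. Its coefficients are symmetric, so $R=1-\Sigma$ is real and at least $1/2$ on the circle. The coefficients of
$$1-RN_j=\Sigma-n_j+\Sigma n_j$$
lie between zero and those of $2\Sigma$. Therefore (20) holds for both $M=RN_1$ and $M=RN_2$.

*Step 3: continuation, following [14].* Write $w=(x,y)$. Multiply $u^k$ and $v^k$ in (7) by $t\in[0,1]$, and add a square-summable forcing $d^k$ for $k\ge-1$. Set $w^k=0$ for $k<0$, so that $d^{-1}$ supplies the initial point.

Suppose $w$ is square summable. Apply (20) to $th_1$ and $th_2$ with the multipliers $RN_1$ and $RN_2$, and substitute the transformed dynamics. Since $RE_N\succeq\varepsilon/2$, we get
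$$\tfrac\varepsilon2\|w\|^2\le C_1(\|w\|\|d\|+\|d\|^2).$$
Hence $\|w\|\le C_2\|d\|$, where $C_1$ and $C_2$ do not depend on $t$.

At $t=0$ the system is linear. The singular value decomposition of $B$ splits it into blocks whose Jury conditions are affine in the squared singular value, together with uncoupled coordinates. It is therefore stable because $\rho>\rho_{\rm q}$.

Suppose all forced solutions are square summable at $t_0$. By causality, the bound with constant $C_2$ holds at $t_0$ on every finite horizon. If $C_2|t-t_0|\max_j\ell_j\le1/2$, absorb the change in the nonlinearity into the forcing. This gives $\|w\|\le2C_2\|d\|$ on every finite horizon at $t$. Finitely many such steps reach $t=1$. ∎

*Proof of Lemma 7:*

*Step 1: the multipliers.* Put $S=s_1^2$. Increase $q_1$ toward $\max\{q_1,1\}$ and $q_2$ toward 1 until
$$q_1q_2+S=1.$$
This preserves (6a) and (6b), which are the only parts of (6) used below. By monotonicity, it suffices to treat the enlarged intervals, provided that $\operatorname{Re}N_j^+\ge0$ near $z=1$.

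Set
$$d_j=1-q_j,\qquad\delta_+=d_1+d_2,\qquad\delta=\delta_+-\tau=2X-q_1-q_2.$$
We have $d_2\ge0$, $|d_j|\le2S$ and $\delta_+=S+d_1d_2$. Thus $S/2\le\delta_+\le2S$ for small $S$. With $d_1^+=\max\{d_1,0\}$, define
$$\vartheta=\frac{d_2+d_1^+\tau/4}{\delta_+},\qquad\psi=\frac{2Y}{1+X}\Big(\vartheta-\frac12-\frac{d_1^+}4\Big),$$
$$N_1=z(1+i\psi),\qquad N_2=z(1-i\psi),\qquad N^+=\frac{1+X}2N.$$
The entries of $N^+$ have the required degree, coefficients and value at 1. In particular, $\operatorname{Re}N_j\ge1/2$ for $\tau\le c$. It remains to prove the bound for $E_N$. By continuity, we may assume $0<\tau\le c\le1$ and $\delta\ne0$.

Since $2Y^2/(1+X)=\tau$, the definitions give
$$\psi Y=X-q_2-\vartheta\delta.\tag{21}$$

*Step 2: an identity.* Discard the nonnegative term $\operatorname{Re}N_1\|u\|^2/\ell_1$ from (8), and call the result $E'$. By the singular value decomposition, it suffices to treat scalars $x,y$ with $B=s\in[s_0,s_1]$. Coordinates in the kernel of $B^T$ are covered by setting $x=0$. Those in the kernel of $B$ are covered by $s=0$ and $y=0$.

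Put $x_1=sx/s_1$ and $W=|x|^2-|x_1|^2\ge0$. Apart from the term $\operatorname{Re}[N_1(\bar z-q_1)]|x|^2$, the form $E'$ depends on $s$ and $x$ only through $sx$. Using (21), we obtain
$$E'=E_1+\alpha W,\qquad\alpha=\operatorname{Re}[N_1(\bar z-q_1)]=S-q_1\vartheta\delta,\tag{22}$$
where $E_1$ is the value of $E'$ at $(x_1,y)$ with $B=s_1$.

Let $u,v$ now correspond to $(x_1,y)$ and $s_1$. Since $(z-q_1)(z-q_2)+S=z\delta$, we have
$$z\delta x_1=-(z-q_2)u+s_1v,\qquad z\delta y=-s_1u-(z-q_1)v.\tag{23}$$
Substitute these expressions into $E_1$. The cross terms cancel because $N_1/z$ and $N_2/z$ are complex conjugates. By (21),
$$E_1=\vartheta|u|^2+\vartheta'|v|^2,\qquad \vartheta'=1-\vartheta+\frac{\operatorname{Re}N_2}{\ell_2},\qquad\operatorname{Re}N_2=q_1+(1-\vartheta)\delta.\tag{24}$$

We claim that
$$\vartheta,\vartheta'\ge\tau/4,\qquad E'\ge c\tau^2(E_1+W).\tag{25}$$
Given (25), equations (23) and (24) imply $E_1\ge c\tau\delta^2(|x_1|^2+|y|^2)$. Therefore $E'\ge c\tau^3\delta^2(|x|^2+|y|^2)$, as required.

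*Step 3: the case $d_1\ge0$.* Here $\tau/4\le\vartheta\le1$. Since $\ell_2\le2$, we also have $\vartheta'\ge1/4$. Using $S-q_1d_2=d_1$, we find
$$\alpha=d_1(1-q_1\tau/4)+q_1\vartheta\tau\ge c\tau^2.$$
This proves (25).

*Step 4: the case $d_1<0$.* Set
$$d=-d_1,\qquad\lambda=1-p_2\in[1,2],\qquad D=S-d\lambda,\qquad t=\tau/\delta_+.$$
Condition (6b) gives $s^2\ge d\lambda$. Hence $D\ge0$ and
$$W\le\frac{D}{d\lambda}|x_1|^2.\tag{26}$$
We will use the relations
$$\delta_+=S-dd_2\le S\le d_2,\qquad q_1d_2=S+d,\qquad\ell_2=\lambda-d_2.$$
Substituting $\vartheta=d_2/\delta_+\ge1$ into (22) and (24) gives
$$\alpha=-d+(S+d)t,\qquad\vartheta'=\frac{D+d\tau}{\delta_+\ell_2}\ge\frac\tau4,$$
where the last inequality follows from $D+d\tau\ge S\tau/2$.

Apply Cauchy–Schwarz to the first equation in (23), using $|z-q_2|^2=d_2^2+q_2\tau\le d_2^2+\tau$. Together with (26), this gives
$$d\delta^2W\le\frac D\lambda\Big(\frac{d_2^2+\tau}{\vartheta}+\frac S{\vartheta'}\Big)E_1\le\frac{\delta_+}\lambda\Big(Dd_2+S\ell_2+\frac{D\tau}{d_2}\Big)E_1.$$
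Now $Dd_2+S\ell_2=\lambda\delta_+$. Since $\lambda\ge1$, we also have $D/(\lambda d_2)\le\xi:=1-d/S$, where $0\le\xi\le1$. Therefore
$$E_1\ge d\,\frac{(1-t)^2}{1+\xi t}\,W=d\Big(1-(2+\xi)t+\frac{(1+\xi)^2t^2}{1+\xi t}\Big)W.$$
Adding $\alpha W$ yields
$$E'\ge\Big(\frac{(S-d)^2}{S}\,t+\frac{dt^2}{1+t}\Big)W\ge\frac{3S}{4}\cdot\frac{t^2}{1+t}\,W\ge\frac34\cdot\frac{\tau^2}{\delta_++\tau}\,W\ge\frac{\tau^2}4W.$$
Finally, $\alpha\ge-1$ gives
$$E_1+W\le E'+2W\le(1+8/\tau^2)E'.$$
This proves (25). ∎
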